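# Nash Equilibria of Multi-Campaign Opinion Optimization: A Relative Approximation Scheme and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In competitive opinion optimization, campaigns with limited budgets shift the internal opinions of a social network, and the shifted opinions are clipped to $[-1,1]$. Chen, Lu, Lin and Fu introduced the two-player zero-sum game and asked about many players with different linear objectives. For every fixed number of campaigns, we give a deterministic approximation scheme for Nash equilibria that runs in time polynomial in the input length and the budgets. Its error is purely relative: each campaign obtains a $1-\varepsilon$ fraction of the gain of its best deviation. The scheme applies to every budget game whose payoffs add over nodes and are monotone in a player's own bid. We also prove that inverse-polynomial accuracy is PPAD-hard for five campaigns. So, unless PPAD is tractable, no scheme is fully polynomial and no efficient learning dynamics reach Nash equilibria at a polynomial rate.

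## 1 Introduction

Opinions in a social network are often modeled as numbers that neighbors repeatedly average. In DeGroot's model [11], averaging typically ends in consensus. Friedkin and Johnsen [13] anchor each person to an internal opinion, so that the expressed opinions settle at a linear function of the internal ones. Bindel et al. [8] interpret this limit as the equilibrium of a game among the nodes.

An outside party may try to steer the limit. Gionis et al. [14] studied a single campaign that fixes some expressed opinions. Chen, Lu, Lin and Fu [9] let two opposed campaigns modify internal opinions, each within a budget $k$ much smaller than the number $n$ of nodes. Clipping makes their game neither convex nor concave, and their bound on the duality gap of optimistic gradient dynamics has an additive term $2k$. When every node has unit influence, doing nothing already meets that bound. They close by proposing the non-zero-sum game with many players, and suggest that no-regret play might converge to its equilibria.

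### Our Results: Approximating and Learning Equilibria among Many Campaigns

A campaign's *gain* is the amount by which its spending improves its own objective. We look for mixed strategies under which every campaign gets at least $1-\varepsilon$ times the gain of its best response. This requirement is meaningful for all budgets and all weights.

Our main result (Theorem 2) finds such strategies for $m$ campaigns in time $(nk/\varepsilon)^{O(m^2\varepsilon^{-5}\log m)}$, times a polynomial in the input length. Budgets hold with probability one. The theorem covers every *monotone budget game*, in which a player's payoff at a node is nondecreasing in her own bid and depends arbitrarily on the other bids. Examples include discrete multiplayer Colonel Blotto games with player-specific values, head starts, or any monotone contest rule.

The equilibrium conditions couple all nodes through the players' knapsack problems. We replace them by a system that still has a solution, by a fixed-point argument, but passes only a bounded number of quantities from one node to the next. Dynamic programming then solves this system.

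We also prove that the opinion game with five campaigns is PPAD-hard at inverse-polynomial accuracy (Theorem 3). This rules out the suggested convergence to Nash equilibria at any polynomial rate, unless PPAD is tractable.

### Related Work

*Competing Campaigns.* Dhamal et al. [12] study investment by two camps in a Friedkin–Johnsen network. Bastopcu et al. [2] show that averaged no-regret play reaches Nash equilibria in a different model with several influencers.

*Colonel Blotto Games.* Discrete two-player zero-sum Blotto games can be solved in polynomial time [1,5], and coarse correlated equilibria of multiplayer ones can be learned efficiently [3]. Pollatos and Kontogiannis [18] prove PPAD-hardness at inverse-polynomial accuracy for two players with monotone payoffs, and give an algorithm for games of fixed rank.

The closest work is by Bichler and Ghosh [7]. They give an approximation scheme for discrete winner-take-all Blotto with a fixed number of players and unary budgets. Its error is $\varepsilon$ times the *total value of all battlefields*. For unit-influence nodes this would be $\varepsilon n$, which says nothing when $k\ll n$. Our guarantee is relative and allows arbitrary monotone payoffs, at the price of a larger exponent. Their proof samples an equilibrium of constant support, which is impossible for relative error (Remark 1).

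*Techniques.* Separating large and small items is a knapsack technique [15], used for Blotto in [4,7]. The algorithm of [7] also scans the battlefields by dynamic programming with guessed prices. Solving discretized equilibrium conditions along a tree goes back to [16], representing Blotto strategies by flows to [5], and trembles to [21]. Our reduction uses imitation games [17]. Like [6], it uses private nodes to absorb spare budget. Like the five-player Blotto reduction of [18], it has two main players and three auxiliary ones.

## 2 Preliminaries

A social network has nodes $[n]$, influence weights $w_{ij}\ge0$, self-weights $w_{ii}>0$, and internal opinions $\mathbf s\in[-1,1]^n$. The expressed opinions solve
$$z_i=\frac{w_{ii}s_i+\sum_{j\ne i}w_{ij}z_j}{\sum_j w_{ij}}.$$
Thus $\mathbf z=Q\mathbf s$ for a stochastic matrix $Q$ computable in polynomial time. A network without edges has $Q=I$. All inputs are rational.

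### 2.1 Multi-Campaign Opinion Optimization

There are $m\ge2$ campaigns, also called players. Player $p$ has an integer budget $1\le k_p\le k$ and an objective vector $\mathbf o_p$ with entries of any sign. She chooses pushes $\mathbf x_p\in\mathbb R^n$ with $\|\mathbf x_p\|_1\le k_p$ and maximizes $\mathbf o_p^\top\mathbf z$. With $\ell_p=Q^\top\mathbf o_p$, her payoff is
$$f_p(\mathbf x)=\sum_i\ell_{pi}\,\mathrm{clip}\Big(s_i+\sum_q x_{qi}\Big),$$
where clip is the projection onto $[-1,1]$. We call this an *opinion game*. The game of [9] has $m=2$ and $\mathbf o_1=-\mathbf o_2=\mathbf 1$.

*Monotone Budget Games.* Here player $p$ chooses nonnegative integer bids with $\sum_i x_{pi}\le k_p$, and
$$f_p(\mathbf x)=\sum_i u_{pi}(x_{1i},\dots,x_{mi}).$$
Each $u_{pi}$ is given as a table and is nondecreasing in $x_{pi}$.

### 2.2 Performance Measure for Equilibria

The *gain* of player $p$ is $G_p(\mathbf x)=f_p(\mathbf x_p,\mathbf x_{-p})-f_p(\mathbf 0,\mathbf x_{-p})$. Replacing payoffs by gains does not change best responses, so we assume that $u_{pi}=0$ whenever $x_{pi}=0$. Mixed strategies are independent and are given as lists of allocations with probabilities. Let $\mathrm{OPT}_p=\max_{\mathbf x_p}G_p(\mathbf x_p,\sigma_{-p})$.

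**Definition 1.** A profile $\sigma$ is a *relative $\varepsilon$-equilibrium* if $G_p(\sigma)\ge(1-\varepsilon)\mathrm{OPT}_p$ for all $p$. It is an *additive $\varepsilon$-equilibrium* if every regret $\mathrm{OPT}_p-G_p(\sigma)$ is at most $\varepsilon$.

*Remark 1.* Relative equilibria may need linear support. Give an attacker one unit and a defender $n/2$ units. The attacker earns 1 if her node is undefended, and the defender earns 1 if it is defended. If the attacker uses at most $n/2$ nodes, the defender could cover them all. The defender's equilibrium condition then leaves the attacker at most $\varepsilon$. But some node is defended with probability at most $1/2$, so $\varepsilon\ge1/3$.

We use the following decision procedure.

**Theorem 1 (Renegar [19]).** Whether a polynomial of degree $d\ge2$ in $\nu$ variables, with $L$-bit integer coefficients, has a real zero can be decided in time $L^{O(1)}d^{O(\nu)}$.

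## 3 Approximation Scheme for the Campaigns' Strategies

Call a monotone budget game *$\gamma$-regular* if its tables lie in $[0,1]$ and each player has a node at which her whole budget earns at least $\gamma$, whatever the others bid. Appendix E reduces both classes of games to regular ones. Fix a $\gamma$-regular game and $0<\varepsilon\le1/2$, and set
$$r=\lceil10/\varepsilon\rceil,\qquad \zeta=\frac{\gamma}{10mnr},\qquad \eta_0=\frac{\zeta}{4n}.$$

### 3.1 Describing Strategies by Certificates

Consider one player, with budget $B$. She measures gain in a unit $h$ and aims to collect $r$ units. She collects $t$ of them from a random *baseline* bid at each node, counting at most one unit per node. At some nodes she replaces the baseline by a *special bid* that collects $j/r$ additional units.

A *plan* is a tuple $(t;j_1,\dots,j_n)$ with $t\in\{0,\dots,r\}$, $j_i\in\{0,\dots,r^2\}$, and
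$$t+\frac1r\sum_i j_i\ge r.$$
Plans are the source-to-sink paths of a layered graph. The edge labeled $j$ leads from $(i-1,t,q)$ to $(i,t,\min\{r^2,q+j\})$. The sources are $(0,t,rt)$ and the sinks are $(n,t,r^2)$. Each layer has $O(r^5)$ edges, and a unit flow decomposes into a distribution over plans.

Baseline bids lie in the grid
$$\Gamma=\{0\}\cup\big\{\min\{B,\lfloor(1+1/r)^j\rfloor\}:j\ge0\big\}.$$
It has $O(r\log 2B)$ points. For every integer $0\le x\le B$, it contains some $y$ with $x\le y\le(1+1/r)x$.

A *description* for the player consists of:

- a unit $h\in[\gamma/(2r),n]$ and rates $R_t\in[0,B+1]$;
- baseline distributions $\beta_{ti}$ on $\Gamma$, with recorded values $a_{ti}\in[0,1]$ and recorded costs $b_{ti0}\in[0,B+1]$;
- special bids $b_{tij}\in[0,B+1]$ for $1\le j\le r^2$;
- a unit flow $\varphi$.

The *cost* of a plan is $R_t+\sum_i b_{tij_i}$. The term $R_t$ is a reserve that will absorb the fluctuation of the baseline spending.

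A description defines a bid distribution $\mu_i$ at each node. Draw a plan from $\varphi$. If $j_i=0$, bid according to $\beta_{ti}$. Otherwise round $b_{tij_i}$ randomly to an adjacent integer, preserving its mean. The tables read a bid of $B+1$ as $B$.

Given descriptions for all players, let $g_i(y)$ be our player's expected gain from bidding $y$ at node $i$ against the others' bid distributions. Extend $g_i$ to $[0,B+1]$ by linear interpolation. It is nondecreasing and 1-Lipschitz, with $g_i(0)=0$. Put $\hat g_i=\min\{g_i/h,1\}$. Let $\mathrm{OPT}$ be the maximum of $\sum_i g_i(x_i)$ over feasible integer allocations. Regularity gives $\mathrm{OPT}\ge\gamma$.

**Definition 2.** A profile of descriptions is an *$\eta$-certificate* if the following hold for every player and all indices.

- **(C0)** $R_0=0$, $\beta_{ti}$ is supported on $[0,R_t]$, and $a_{ti}\le a_{t+1,i}$.
- **(C1)** $|\mathbf E_{\beta_{ti}}\hat g_i-a_{ti}|\le\eta$ and $|\mathbf E_{\beta_{ti}}y-b_{ti0}|\le\eta$. Moreover, for all $y\in\Gamma$,
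$$R_t\hat g_i(y)-y\le R_ta_{ti}-b_{ti0}+\eta.$$
- **(C2)** $\sum_i a_{ti}\le t+\eta$. Also $\sum_i a_{ti}\ge t-\eta$, unless $R_t=B+1$.
- **(C3)** For $j\ge1$, $g_i(b_{tij})/h\le a_{ti}+j/r+\eta$. Also $g_i(b_{tij})/h\ge a_{ti}+j/r-\eta$, unless $b_{tij}=B+1$.
- **(C4)** Every plan costs at least $B+\zeta-\eta$. The mean cost under $\varphi$ is at most $B+\zeta+\eta$.

Condition (C4) has two purposes. No plan is affordable, which will imply that no deviation earns much more than $rh$. The plans in use are nearly affordable, so the player herself can earn about $rh$.

*Algorithm Design.* Once $h$ and the rates are fixed, each of (C0), (C1) and (C3) concerns one node at a time. Conditions (C2) and (C4) can be checked by running sums and shortest-path labels.

> **Algorithm 1.** Relative equilibrium of a regular game
>
> 1. Enumerate the units and rates of all players on a grid.
> 2. Scan the nodes by dynamic programming. At each node, enumerate the recorded values, costs, special bids and edge flows. Use Theorem 1 to test whether suitable baselines exist.
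> 3. Recover a rational $\eta_0$-certificate.
> 4. Decompose each flow into plans and couple the bids within each plan. Replace any allocation that exceeds its budget by $\mathbf 0$.

### 3.2 Equilibrium Strategy Analysis

The first lemma compares plans with true best responses. Its proof is in Appendix A.

**Lemma 1.** Suppose that (C0)–(C3) hold with $0\le\eta\le\eta_0$.

(a) If $\mathrm{OPT}\ge(r+8)h$, then some plan costs at most $B+n\eta$.

(b) The bids of a plan that costs less than $B+1$ have total expected gain at least $(r-(n+1)\eta)h$.

The next three lemmas are proved in Appendices B, C and D.

**Lemma 2.** A $0$-certificate exists.

**Lemma 3.** A rational $\eta_0$-certificate can be found in time $(mnk/(\gamma\varepsilon))^{O(m\varepsilon^{-5}\log m)}$, times a polynomial in the input length.

**Lemma 4.** A rational $\eta_0$-certificate yields a relative $\varepsilon$-equilibrium in polynomial time.

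Removing regularity, in Appendix E, gives the main result.

**Theorem 2.** Let $0<\varepsilon\le1/2$. A relative $\varepsilon$-equilibrium of any opinion game, or of any monotone budget game, with $m$ players, $n$ nodes and budgets at most $k$ can be computed deterministically in time
$$(nk/\varepsilon)^{O(m^2\varepsilon^{-5}\log m)}$$
times a polynomial in the input length.

## 4 Multiagent Learning: Hardness for Five Campaigns

The Blotto reductions of [7,18] use ties or designed payoff tables. An opinion game has neither, since every node applies the same function to the net push. We obtain the structure we need by making players absent at random.

Call a push *useful* if the player's weight at that node is nonzero and has the sign of the push. An *attendance game* is a four-player opinion game with unit budgets and useful pushes, in which player $p$ is present independently with probability $q_p$. An absent player pushes nothing. In an *$\eta$-equilibrium*, each player has regret at most $\eta$ conditional on being present. Both lemmas below use networks without edges. They are proved in Appendices F and G.

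**Lemma 5.** Let $0<\eta<1$, and take an attendance game with $|\ell_{pi}|\le W$ and $q_p\in[1/W,1-1/W]$. In polynomial time one can construct an opinion game with budgets $(1,1,1,1,4)$ and weights bounded by $(W/\eta)^{O(1)}$, and a number $\varepsilon=(\eta/W)^{O(1)}$. Any additive $\varepsilon$-equilibrium of this game yields an $\eta$-equilibrium of the attendance game in polynomial time.

**Lemma 6.** Let $N$ be sufficiently large and $M\in[0,1]^{N\times N}$. In polynomial time one can construct an attendance game with $W=N^{17}$ and at least $N$ nodes. Any $N^{-80}$-equilibrium of it yields, in polynomial time, a distribution $\chi$ such that
$$\chi_v>0\ \Longrightarrow\ (M\chi)_v\ge\max_{v'}(M\chi)_{v'}-1/N.\tag{1}$$

**Theorem 3.** For some constant $C$, it is PPAD-hard to find an additive or a relative $n^{-C}$-equilibrium of an opinion game with five campaigns, budgets at most 4, and $|\ell_{pi}|\le1$.

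*Proof.* For every fixed $c>0$, finding an additive $d^{-c}$-equilibrium of a $d\times d$ bimatrix game with payoffs in $[0,1]$ is PPAD-hard [10]. Rescale its matrices $A_1,A_2$ into $[1/2,1]$ and use the standard symmetrization
$$M=\begin{pmatrix}0&A_1\\A_2^\top&0\end{pmatrix}.$$
Under (1), each block of $\chi$ has mass at least $1/4$, since otherwise the rows of the heavier block would be worse by a constant. Normalizing the blocks gives an $O(1/N)$-equilibrium of $(A_1,A_2)$. So solving (1) is PPAD-hard.

Now apply Lemmas 6 and 5 and scale the weights into $[-1,1]$. Gains are then at most 4, so a relative $\varepsilon$-equilibrium is an additive $4\varepsilon$-equilibrium. ∎

**Corollary 1.** Suppose that some learning dynamics use polynomial time per round and, on these games, produce an additive $\varepsilon$-equilibrium within $\mathrm{poly}(n,1/\varepsilon)$ rounds, as a last iterate or as the players' averages. Then PPAD is solvable in polynomial time, with randomization if the dynamics use it.

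## 5 Discussions and Future Work

For any fixed number of campaigns and polynomially bounded budgets, opinion games admit a polynomial-time approximation scheme. Already for five campaigns, they admit no fully polynomial one unless PPAD is tractable.

For general budget games, the hypotheses of Theorem 2 are also needed. With a growing number of players, some constant accuracy is PPAD-hard [7]. Without monotonicity, one node encodes any bimatrix game. These have no polynomial-time approximation scheme under the exponential time hypothesis for PPAD [20].

Our algorithm is centralized and its exponent is large. Its time is polynomial in the budgets rather than in their bit length, which suffices in the regime $k\ll n$ of [9]. We leave open budgets written in binary, and the existence of a fully polynomial scheme for two to four campaigns with different objectives.

## A Proof of Lemma 1

(a) Let $\mathbf x$ attain OPT and put $v_i=g_i(x_i)/h$. Let $L=\{i:v_i\ge1+2/r\}$ and $S=[n]\setminus L$. Write $a_t(S)=\sum_{i\in S}a_{ti}$.

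For $i\in S$, round $x_i$ up to $y_i\in\Gamma$. With $\alpha=r/(r+1)$, we have $\alpha y_i\le x_i$ and $\hat g_i(y_i)\ge v_i/(1+2/r)$. Hence
$$A:=\alpha\sum_{i\in S}\hat g_i(y_i)\ge(1-3/r)\sum_{i\in S}v_i.$$
Average the last inequality of (C1) at $y_i$ and at $0$, with weights $\alpha$ and $1-\alpha$, and sum over $S$. For every $t$,
$$R_t\big(A-a_t(S)\big)+\sum_{i\in S}b_{ti0}\le\sum_{i\in S}x_i+n\eta.$$
Take the largest $t$ with $a_t(S)\le A-1$, or $t=0$ if there is none. Since $R_0=0$, in both cases
$$R_t+\sum_{i\in S}b_{ti0}\le\sum_{i\in S}x_i+n\eta.\tag{2}$$
In particular, $R_t<B+1$.

Set $j_i=0$ on $S$. On $L$, set
$$j_i=\min\{r^2,\lfloor r(v_i-a_{ti})\rfloor-1\}\ge1.$$
For $i\in L$, (C3) gives $g_i(b_{tij_i})/h\le v_i-1/r+\eta<v_i$, so $b_{tij_i}<x_i$ by monotonicity. With (2), the tuple $(t;j_1,\dots,j_n)$ costs at most $B+n\eta$.

It remains to check that this tuple is a plan. This is clear if $t=r$ or some $j_i=r^2$. Otherwise $a_{t+1}(S)>A-1$, while (C0) and (C2) give
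$$a_{t+1}(S)-a_t(S)\le a_{t+1}([n])-a_t([n])\le1+2\eta.$$
Thus $t\ge a_t(S)+a_t(L)-\eta\ge A+a_t(L)-3$. For $i\in L$ we have $j_i/r\ge v_i-a_{ti}-2/r\ge(1-2/r)v_i-a_{ti}$. Since $r\ge20$,
$$t+\frac1r\sum_i j_i\ge(1-3/r)\sum_i v_i-3\ge(1-3/r)(r+8)-3\ge r.$$

(b) Neither the rate nor a special bid of this plan equals $B+1$. By (C1) and (C3), node $i$ earns at least $(a_{ti}+j_i/r-\eta)h$. Sum over $i$ and use (C2). ∎

## B Proof of Lemma 2

Profiles of descriptions form a compact convex set, and the functions $g_i$ and $\hat g_i$ depend continuously on the profile. Given an old profile, we allow each player the following new descriptions.

*Baselines.* For each $t$, let $(R_t,(\beta_{ti})_i)$ be a saddle point of
$$R\Big(\sum_i\mathbf E_{\beta_i}\hat g_i-t\Big)-\sum_i\mathbf E_{\beta_i}y,$$
where $R\in[0,B+1]$ minimizes and the $\beta_i$ maximize. Set $a_{ti}=\mathbf E_{\beta_{ti}}\hat g_i$ and $b_{ti0}=\mathbf E_{\beta_{ti}}y$. Require also that $R_0=0$ and $a_{ti}\le a_{t+1,i}$. Saddle points of a biaffine function form a convex set, so these choices do too.

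Such a choice exists. At $R=0$, the unique maximizer of $R\hat g_i(y)-y$ over $\Gamma$ is $y=0$. As $R$ grows, the maximizer changes at finitely many points, and its value $\hat g_i(y)$ never decreases. Raise $R$ to $B+1$, pausing at each change to move probability continuously from the old maximizer to the new one. For each $t$, stop when $\sum_i\mathbf E\hat g_i$ first reaches $t$, or at the end if it never does.

*Special bids.* Using the old $a_{ti}$ and $h$, choose any $b_{tij}$ that satisfies (C3) with $\eta=0$. Since $g_i$ is continuous and nondecreasing, the choices form a nonempty interval.

*Flow.* Choose any unit flow of minimum cost for the old costs. Call this minimum $C^*$.

*Unit.* Choose any $h\in[\gamma/(2r),n]$ that maximizes $h\cdot(B+\zeta-C^*)$.

This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, at which (C1) and (C3) hold with $\eta=0$.

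Every $y$ in the support of $\beta_{ti}$ satisfies $R_t\hat g_i(y)-y\ge0$. So $y\le R_t$, which gives (C0). If $\sum_i a_{ti}>t$, then $R_t=0$ and all $a_{ti}$ vanish, a contradiction. If $\sum_i a_{ti}<t$, then $R_t=B+1$. This gives (C2).

If $C^*>B+\zeta$, then $h=\gamma/(2r)$. Hence $\mathrm{OPT}\ge2rh\ge(r+8)h$, and Lemma 1(a) gives $C^*\le B$, a contradiction. If $C^*<B+\zeta$, then $h=n$. Lemma 1(b) then gives bids that earn $rn$, although no bids earn more than $n$. So $C^*=B+\zeta$, and (C4) holds. ∎

## C Proof of Lemma 3

*Rounding.* Every quantity in (C1)–(C4) is Lipschitz in the profile of descriptions, with a constant polynomial in $m,n,k,r,1/\gamma$. Indeed, randomized rounding of a bid is 1-Lipschitz in total variation, $g_i$ is 1-Lipschitz in each rival's bid distribution, and $1/h\le2r/\gamma$.

Take a $0$-certificate and an integer $\Delta$. Round all of $h,R,a,b$ up to multiples of $1/\Delta$. By integrality of flows, $\varphi$ can be replaced by a unit flow with values in $\frac1\Delta\mathbb Z$, changing each edge by at most $1/\Delta$. Keep the baselines. This preserves (C0), and values equal to $B+1$ stay unchanged. For a suitable $\Delta=\mathrm{poly}(m,n,k,r,1/\gamma)$, we obtain an $\eta_0/2$-certificate in which everything except the baselines lies on the grid. We search for a certificate of this form.

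*Dynamic program.* Enumerate the units, rates and source flows. After node $i$, the state records for each player:

- the sums $\sum_{i'\le i}a_{ti'}$ for all $t$;
- the flow through each vertex of layer $i$;
- the least cost of reaching each vertex of layer $i$, or $\infty$ if it is unreachable;
- the cost of the flow so far.

Costs include the rates. The state consists of $O(mr^3)$ entries, and the finite ones are multiples of $\Delta^{-2}$ bounded by $(n+1)(k+1)$.

A transition chooses all players' numbers $a_{ti}$, $b_{tij}$ and edge flows in layer $i$, subject to flow conservation. These are $O(mr^5)$ grid values. The transition is *admissible* if there are real baselines at node $i$, for all players together, that satisfy (C0), (C1) and (C3) with slack $\eta_0/2$. No other node's baselines occur in these conditions.

We accept a final state if all flow ends at sinks and (C2) and (C4) hold with slack $\eta_0/2$. An accepting run exists, and every accepting run describes an $\eta_0/2$-certificate.

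*Admissibility.* The unknowns are the probabilities $\beta_{ti}(y)$ of all players. For fixed $y$, $g_i(y)$ is a polynomial of degree at most $m-1$ in them. For each player and each $y\in\Gamma$, represent $\hat g_i(y)$ by a variable $w$ with
$$w\le1,\qquad w\le g_i(y)/h,\qquad (w-1)(w-g_i(y)/h)=0.$$
Turn each inequality into an equation with a squared slack variable, and add the squares of all equations. The result is one polynomial of degree $O(m)$ in $O(mr^3\log2k)$ variables. By Theorem 1, the test takes time $(2k)^{O(mr^3\log m)}$ times a polynomial in the bit length. Multiplying by the numbers of states and transitions gives the stated bound.

*Output.* Along an accepting run, use bisection with the same test to enclose a solution at each node in a sufficiently small box. Round the probabilities of nonzero bids down to rationals, and give the remainder to the bid $0$. This preserves (C0). By the Lipschitz bound, inverse-polynomial precision adds at most $\eta_0/2$ to the slack. ∎

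## D Proof of Lemma 4

We need a folklore rearrangement fact. *Finitely supported random variables, each confined to an interval of length $D$, can be coupled so that their sum is confined to an interval of length $D$.* Inductively, write the partial sum as a nondecreasing function of a uniform variable, and the next variable as a nonincreasing function of it. Between any two points, their increments have opposite signs and size at most $D$. This coupling is efficiently computable, and its support is no larger than the sum of the support sizes.

*Gain.* By (C4), every plan costs more than $B+n\eta_0$. So Lemma 1(a) gives $\mathrm{OPT}<(r+8)h$. A plan's excess $e=\text{cost}-B$ is nonnegative and has mean at most $\zeta+\eta_0$. Hence $\Pr[e\ge1]\le2\zeta$, and Lemma 1(b) gives
$$\sum_i\mathbf E_{\mu_i}g_i\ge(1-2\zeta)(r-\zeta)h\ge(1-8/r-3\zeta)\,\mathrm{OPT}.\tag{3}$$

*Budget.* Decompose $\varphi$ into polynomially many plans and fix one. Couple its baseline bids so that their sum $Y$ lies in an interval of length $R_t$. Then $\max Y\le\mathbf EY+R_t$. Independently, couple its rounded special bids so that their sum $Z$ lies in an interval of length 1.

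The number $z=B-\max Y$ is an integer, and (C1) gives $\mathbf EZ-z\le e+n\eta_0$. The budget can be exceeded only if $Z>z$. If this event is possible, then $Z\ge z$ always, so its probability is at most $e+n\eta_0$. Averaging over plans, the budget is exceeded with probability at most $2\zeta$.

Replace the offending allocations by $\mathbf 0$, for all players. Each player's gain and best-response gain change by at most $2mn\zeta=\gamma/(5r)\le\mathrm{OPT}/(5r)$. By (3), their ratio is at least
$$1-8/r-3\zeta-2/(5r)\ge1-10/r\ge1-\varepsilon.\qquad∎$$

## E Proof of Theorem 2

Let $\theta=\varepsilon/3$, and fix for each player a mixed strategy $\omega_p$ whose gain is always nonnegative. In the *trembled game*, a player's gain is computed after each rival's choice is independently replaced, with probability $\theta$, by a draw from that rival's $\omega$. Gains remain additive and monotone.

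Suppose that $\sigma$ is a relative $\varepsilon'$-equilibrium of the trembled game. Then $((1-\theta)\sigma_p+\theta\omega_p)_p$ is a relative $(\varepsilon'+\theta)$-equilibrium of the original game. A player whose gain is identically zero is satisfied with any strategy, so we may give her the tables $x_{pi}/k_p$.

*Monotone budget games.* Let $\omega_p$ place a uniform bid from $\{0,\dots,k_p\}$ on a uniform node. Divide each player's original tables by their largest entry. By monotonicity, that entry is attained with her whole budget. The rivals tremble to the corresponding bids with probability at least $\gamma=(\theta/(n(k+1)))^{m-1}$. So the trembled game is $\gamma$-regular, and we apply Lemmas 3 and 4 with accuracy $\varepsilon/3$.

*Opinion games.* A player's *direction* at a node is the sign of her weight there, taken positive for weight zero. Deleting a push in the other direction never hurts her, so it suffices to consider pushes in her own directions. Let $\omega_p$ be uniform over $\mathbf 0$ and her $n$ unit pushes. Put $\gamma_0=(\theta/(n+1))^{m-1}$.

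Call node $i$ *contested* for $p$ if some rival has the opposite direction. By symmetry, suppose that $p$ pushes upward.

- At a contested node, the rivals' trembles leave the opinion in $[-1,0]$ with probability at least $\gamma_0$. If $s_i\le0$, it suffices that all rivals push nothing. Otherwise, it suffices that one opposed rival pushes a unit and the rest push nothing. So a unit push gains at least $\gamma_0|\ell_{pi}|$, while no push gains more than $2|\ell_{pi}|$.
- At an uncontested node, the gain is concave in her push. It is largest when no rival pushes, which happens with probability at least $\gamma_0$.

Restrict her pushes to multiples of $k_p/K$, where $K=\lceil6nk/(\varepsilon\gamma_0)\rceil$. The trembled game becomes a monotone budget game with budgets $K$. By the two cases above, it is $(\gamma_0/2)$-regular once each player's tables are divided by their largest entry. Solve it with accuracy $\varepsilon/3$.

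Let $x_i\ge0$ be the push sizes of an unrestricted best response, with gain $\mathrm{OPT}_p$. Put $\rho=n/K$, and round each $(1-\rho)x_i$ up to the grid. The result is feasible. By concavity, an uncontested node loses at most a $\rho$ fraction of its gain. A contested node loses at most $\rho x_i|\ell_{pi}|\le\rho x_i\mathrm{OPT}_p/\gamma_0$. The total loss is at most
$$\rho(1+k/\gamma_0)\,\mathrm{OPT}_p\le(\varepsilon/3)\,\mathrm{OPT}_p.$$
So the three errors sum to at most $\varepsilon$.

In both cases, the budgets and the inverse regularity parameter are $(nk/\varepsilon)^{O(m)}$. Lemma 3 gives the running time. ∎

## F Proof of Lemma 5

Set $w_0=\eta/2$, $\mu=\eta/(C_0W)$ for a large constant $C_0$, and $\alpha=4W/\mu^2$. Let $\varepsilon$ be a sufficiently large constant power of $\eta/W$.

Add a fifth player, the *gatekeeper*, with budget 4. For each $p\le4$, add a *gate* node with internal opinion 1. It has weight $-\alpha$ for $p$ and weight $1/(1-q_p)$ for the gatekeeper. Give each player 32 private nodes with internal opinion 0. Their weight for the owner is $w_0$, or 1 if the owner is the gatekeeper. All other new weights are zero. Take an additive $\varepsilon$-equilibrium.

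*Removing useless pushes.* A player can withdraw her useless pushes without loss and spread that amount evenly over her private nodes. The budgets total 8, so at least 16 of these nodes have net push in $[-1/2,1/2]$ beforehand. She therefore gains at least $w_0/2$ per unit moved, and her expected useless spending is at most $2\varepsilon/w_0$.

Delete all useless pushes. Regrets become $O(\alpha\varepsilon/w_0)$, which we rename $\varepsilon$. From now on we consider only useful deviations. We may also assume that the gatekeeper pushes at most 1 on each gate and spreads the rest evenly over her private nodes. This does not hurt her or affect the others.

*The gates.* Fix $p$ and write $q=q_p$. Let $x,y\in[0,1]$ be the random sizes of the pushes of $p$ and the gatekeeper on this gate. Define
$$\Psi(u)=\mathbf E(u-y)_+,\qquad \Phi(u)=\mathbf E(x-u)_++(1-q)u.$$
Player $p$ gains $\alpha\Psi(x)$ at the gate and between $0$ and $W$ elsewhere. The gatekeeper's problem separates over the gates, so $\mathbf E\Phi(y)\le\min\Phi+\varepsilon$.

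The deviation $x=1$ shows that $\mathbf E\Psi(x)\ge1-\mathbf Ey-\mu^2/2$. Hence
$$\mathbf E\Phi(y)=\mathbf E\Psi(x)+(1-q)\mathbf Ey\ge1-q-\mu^2/2,$$
and so $\Phi(1-\mu)\ge1-q-\mu^2$. Since $\Phi(1-\mu)\le\mu\Pr[x>1-\mu]+(1-q)(1-\mu)$, we obtain
$$\Pr[x>1-\mu]\ge1-q-\mu.\tag{4}$$

Next choose $t$ with $\Pr[x\ge t]\ge1-q+\mu\ge\Pr[x>t]$. On $[0,t]$, the slope of $\Phi$ is at most $-\mu$. Therefore $\Psi(t)\le\varepsilon/\mu$. Player $p$ could move her gate push to her private nodes whenever $x\le t$. Thus
$$w_0\,\mathbf E[x\mathbf 1_{x\le t}]\le\alpha\varepsilon/\mu+\varepsilon\le w_0\mu^2.$$
So $\Pr[\mu<x\le t]\le\mu$, and
$$\Pr[x\le\mu]\ge q-2\mu.\tag{5}$$

*Decoding.* Let $\sigma_p$ be the law of her pushes on the original nodes, conditional on $x\le\mu$. By (4) and (5), her actual play on those nodes can be coupled, within expected $\ell_1$-distance $O(\mu)$, with attending with probability $q$ and playing $\sigma_p$. Payoffs on the original nodes thus differ by $O(W\mu)$ between the two games.

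On the event $x\le\mu$, she could keep her gate push and play $1-x$ times an attendance best response. She would give up at most $w_0$ on her private nodes. Hence the regret of $\sigma_p$ is at most $\varepsilon/(q-2\mu)+w_0+O(W\mu)\le\eta$. ∎

## G Proof of Lemma 6

Extend $M$ to $[2N]\times[2N]$ by letting the index $2N+1-v$ duplicate the index $v$. Set
$$b=N^{-3},\quad\delta=N^{-4},\quad c=N^{-6},\quad\rho=N^{-8},\quad\theta=N^{-17},\quad\eta=N^{-80}.$$
Put $a_v=1-2v\rho$, $\lambda_v=a_v+\rho$ and $q=(1-\delta)^2$. Two *main players* $X,Y$ attend with probability $\theta$. Two *helpers* attend with probability $1-\delta$.

**Construction.** A node of *capacity* $\kappa\le1$ has internal opinion $1-\kappa$. At most one player will push it downward, so its opinion changes by $\min\{\kappa,\text{net push}\}$. To *fill* it is to push it upward by $\kappa$. The nodes are as follows, and unspecified weights are zero.

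- A *shared node* $(v,w)\in[2N]^2$ has weight $\lambda_v$ for $Y$ and $\lambda_w$ for $X$. Choose the capacities so that those in the rectangle $[v]\times[w]$ sum to
$$S_{vw}=b(3vw-M_{vw}).$$
Taking second differences shows that each capacity lies in $[b,5b]$.
- For $P\in\{X,Y\}$ and $v\in[2N]$, a *target* $T^P_v$ has weight $-a_v$ for $P$ and weight 1 for each helper. In addition, $T^Y_v$ has weight $\lambda_v/\delta^2$ for $X$. The capacities $c^P_v$ are chosen below.
- A last node has weight 1 for each helper. Its capacity makes the capacities of the helpers' nodes sum to 1.

Block $v$ of $Y$ consists of the nodes $(v,\cdot)$. Block $w$ of $X$ consists of the nodes $(\cdot,w)$ and $T^Y_w$. A main player's *canonical strategy $v$* fills her first $v$ blocks and spends the rest of her budget on her target $v$. A helper's canonical strategy fills all her nodes.

Let $U_P$ be the gain of main player $P$ when the helpers play canonically and the other main player is absent. A push of size $x$ on a node of capacity $\kappa$ in block $v$ earns $\lambda_v\min\{x,\kappa\}$. This includes $X$'s push on $T^Y_v$, which matters only when both helpers are absent. On her own target $v$, a push of size $x$ earns
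$$a_v\big(x-q\min\{x,c^P_v\}\big),$$
because two present helpers overshoot the clip by $c^P_v$.

Canonical strategy $v$ therefore earns $1-O(N\rho)-a_vqc^P_v$. Choose first the capacities $c^Y_v$, and then the $c^X_w$, so that exactly
$$U_Y(v)=1-c+3\theta b(N+\tfrac12)v,\qquad U_X(w)=1-c-3\theta w.$$
All these capacities are $(1+o(1))c$. Each main player's blocks have total capacity $O(1/N)$. Every payoff is $N^8$-Lipschitz in every allocation, in the $\ell_1$ norm. Now take an $\eta$-equilibrium.

**Step 1: the helpers are nearly canonical.** Let $\mathbf x$ be a helper's allocation and $\mathbf x^*$ her canonical one. If both main players are absent, $\mathbf x^*$ is never worse than $\mathbf x$. If the other helper is absent too, it is better by at least $\|\mathbf x-\mathbf x^*\|_1/2$. A main player is present with probability at most $2\theta$, and then $\mathbf x^*$ is worse by at most $\|\mathbf x-\mathbf x^*\|_1$.

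Hence $\mathbf E\|\mathbf x-\mathbf x^*\|_1=O(\eta/\delta)$. Make both helpers canonical. The main players' regrets become $O(N^{12}\eta)$.

**Step 2: the main players are nearly canonical.** We claim that every allocation $\mathbf x$ of $P$ has a canonical $\mathbf x^*$ with
$$U_P(\mathbf x^*)-U_P(\mathbf x)\ge(\rho/2)\|\mathbf x-\mathbf x^*\|_1.\tag{6}$$
Call one of her targets *open* if her push there exceeds its capacity. With no open target, $U_P(\mathbf x)=O(1/N)$. With two or more, $U_P(\mathbf x)\le1-(2-o(1))c$. In both cases, any canonical strategy satisfies (6).

Suppose that only target $v$ is open, and let $\mathbf x^*$ be canonical strategy $v$. Money on that target earns $a_v$ at the margin. Filling one of the first $v$ blocks earns at least $a_v+\rho$ per unit. Every other use earns at most $a_v-\rho$ per unit, whether it is a later block, overfilling, an unopened target, or leaving money unspent. So each unit of discrepancy outside target $v$ costs at least $\rho$. The discrepancy on target $v$ is at most the sum of these discrepancies. This proves (6).

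The true gain of $P$ differs from $U_P$ by a function with Lipschitz constant $2\theta N^8\le\rho/4$. So (6) holds for the true gain with $\rho/4$ in place of $\rho/2$, and $\mathbf E\|\mathbf x-\mathbf x^*\|_1=O(N^{20}\eta)$. Replace each $\mathbf x$ by its $\mathbf x^*$. Regrets become $O(N^{28}\eta)=O(N^{-52})$.

Discard the strategies that are more than $N^{-26}$ from optimal, and renormalize. They have total probability $O(N^{-26})$, and the expected gains of canonical strategies are bounded by a constant. We obtain distributions $\chi$ for $X$ and $\psi$ for $Y$ on $[2N]$, whose supported strategies are optimal within $O(N^{-26})\le\theta c$.

**Step 3: $X$ imitates $Y$.** Suppose that both attend, with $Y$ playing $v$ and $X$ playing $w$. Both fill the rectangle $[v]\times[w]$, so each loses $(1-O(N\rho))S_{vw}$ relative to $U_P$. If $v\le w$, they also meet at $T^Y_v$. There $Y$ loses $O(c)$. Her push is at least $1/2$, so it makes the push of $X$ fully effective whichever helpers attend. Thus $X$ gains an extra
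$$\Lambda_v=\lambda_v(\delta^{-2}-1)c^Y_v=(1+o(1))N^2.$$
With $\bar w=\mathbf E_\chi[w]-N-\tfrac12$, the expected gains are
$$G_X(w)=1-c+\theta\Big(\sum_{v\le w}\Lambda_v\psi_v-3w+O(1/N)\Big),$$
$$G_Y(v)=1-c+\theta b\big((M\chi)_v-3v\bar w\big)+O(\theta c).$$

If $\psi_w=0$ and $w\ge2$, then $X$ prefers $w-1$ to $w$ by at least $2\theta$. If $\psi_1=0$, she prefers $2N$ to $1$ by more than $2\theta$. Hence the support of $\chi$ is contained in that of $\psi$. It follows that every $v$ in the support of $\chi$ maximizes
$$(M\chi)_v-3v\bar w$$
within $O(c/b)=O(N^{-3})$.

If $\bar w>0$, some supported $v$ exceeds $N$. Its duplicate $2N+1-v$ has the same row of $M$ and a smaller index, so $\bar w=O(N^{-3})$. The case $\bar w<0$ is symmetric. Therefore $|3v\bar w|=O(N^{-2})$ for all $v$, and every supported $v$ maximizes $(M\chi)_v$ within $O(N^{-2})$. Merging each index with its duplicate gives (1). ∎
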